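# Parsing Preserving Grammars as Sets of Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Muresan's grammar lattice theorem says that the grammars which preserve the parsing of a set of representative examples form a complete lattice, whose top element can be learned. We give a short proof of both parts by identifying each grammar with the set of parse tree nodes that it keeps. The greatest lower bound is then set intersection, and learnability follows by looking at the first rule that is still wrong. No rule merging procedure or analysis of unary chains is needed. We also correct the original statement: its lattice operators belong to a different order, and two properties that it asserts must be kept as hypotheses.

## 1 Introduction

A grammar learner that generalizes from a few annotated examples makes many local choices, and one would like its result to be independent of them. For Lexicalized Well-Founded Grammars (LWFGs) [MMK04, MMK05], Muresan gave such a guarantee in two parts: the search space is a complete lattice [Mur05, Theorem 2], and its top element can be learned from the representative examples and a sublanguage [Mur05, Theorem 4]. The result reappears in [MR07, Mur12]. We know of no simpler later proof. Our detailed comparisons and counterexamples refer to [Mur05] only.

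The original proof constructs the lattice operators by a four-case procedure that merges right hand sides. For learnability, it develops a theory of chains of unary rules and recovers these chains before generalizing the other rules.

We replace the first argument by an intersection of sets, and the second by the choice of a least index. Several ideas come from earlier work. The boundary of a grammar in a parse tree is from [Mur05], and treating the simplest examples first is from [MMK04, MMK05]. The derivation and generalization steps are forms of unfolding and folding [BD77]. Obtaining a lattice from an intersection-closed family is standard [DP02].

Read literally, the original theorems are false, for three reasons.

1. The original lattice operators do not agree with the derivation order. We prove that the search space is a complete lattice both under that order and under the order to which the operators belong.
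2. The bottom element stipulated in the definition of the search space need not exist. We keep its existence as a hypothesis.
3. The original argument asserts that generalization with semantic increase stays in the search space. This does not follow from the other assumptions, and without it no learner succeeds on all targets. We keep this as a hypothesis too.

Every assumption we use is stated or relied on in [Mur05].

Section 2 recalls the formalism. Section 3 represents grammars by sets of nodes. Section 4 proves the lattice property, Section 5 proves learnability, and Section 6 concludes. Appendix A gives a counterexample for each of the three points above.

## 2 Lexicalized Well-Founded Grammars

We recall only what the proofs need. A *syntagma* is a nonempty string paired with a semantic representation. A LWFG has finitely many rules, of two kinds.

- The rules for preterminals, $A\to\sigma$, form the lexicon. They are given and never change.
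- The other rules have the form $A\to B_1\cdots B_k\colon\Phi$. The string of $A$ is the concatenation of the strings of the $B_l$, and the constraint $\Phi$ relates their syntagmas. We list these rules of a grammar $G$ as $G(1),\dots,G(m)$.

Each node of a *parse tree* is labelled with a nonterminal and a syntagma, and applies a rule. The leaves are the preterminal nodes. The labels of any other node and of its children form an *instance*, which the rule applied there must accept.

**Definition 1.** A grammar is *unambiguous* with respect to a set $E_\sigma$ of syntagmas, called the *sublanguage*, if each member of $E_\sigma$ has exactly one parse tree.

Definition 6 of [Mur05] is worded in terms of a unique rule, but is used there in this sense (see the proof of its Lemma 4).

**Definition 2.** The *semantics* $\mathbb S(G)$ is the set of members of $E_\sigma$ that have a parse tree in $G$. The *rule semantics* $\mathbb S_G(i)$ consists of those that have a parse tree with $G(i)$ at the root.

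## 3 Representative Examples and Parsing Preserving Grammars

Fix a LWFG $\top$ that is unambiguous with respect to $E_\sigma$.

**Definition 3.** A set $E_R=\{e_1,\dots,e_m\}\subseteq E_\sigma$ is *representative* if each $e_i$ is derived by the rule $\top(i)$ and has the least parse tree height among the syntagmas derived by that rule.

Let $T_i$ be the parse tree of $e_i$, and let $F$ be the disjoint union of these trees. A node that applies $\top(j)$ has *index* $j$. Number the rules so that the heights of $T_1,\dots,T_m$ are nondecreasing. If a proper subtree of $T_i$ has a root of index $j$, then $T_j$ is lower than $T_i$, by minimality. Hence

$$\text{all indices below the root of }T_i\text{ are smaller than }i. \tag{1}$$

A node of $T_i$ is determined by its label and the span of words it covers. Otherwise, cutting out the part between two such nodes would give a second parse tree of $e_i$. We use this to identify nodes across parse trees of the same example.

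**Definition 4.** Take a parse tree of $e_i$ in $G$ that applies $G(i)=A\to\alpha B\gamma\colon\Phi$ at the root and $G(j)=B\to\beta\colon\Psi$, with $j\ne i$, at the displayed child. Remove that child and attach its children to the root. Let $G'$ be $G$ with rule $i$ replaced by the rule $A\to\alpha\beta\gamma\colon\Phi'$ generated from the new root instance. If this rule derives $e_i$ in $G'$, we call $G\vdash G'$ a *derivation step*.

We write $G\succcurlyeq H$ if zero or more derivation steps lead from $G$ to $H$. The *search space* is $\mathcal L=\{G\mid\top\succcurlyeq G\}$.

The method of generating constraints is left open. We use three properties of the setting of [Mur05].

- **(A1)** The rule generated from an instance depends only on that instance, and accepts it. Each $\top(i)$ is generated from the root instance of $T_i$.
- **(A2)** A derivation step specializes: each application of $G'(i)$ splits into an application of $G(i)$ and, at the displayed child, an application of $G(j)$.
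- **(A3)** There is a grammar $\bot$, with only preterminals on the right hand sides of its numbered rules, that derives all of $E_R$ and satisfies $G\succcurlyeq\bot$ for all $G\in\mathcal L$.

The first two spell out Definition 8 of [Mur05] and the discussion after it: (A1) makes steps reversible, and (A2) makes them sound. The third is part of Definition 13 there. By (A2) and (A3), every grammar in $\mathcal L$ derives every example.

**Definition 5.** A *cut* of $T_i$ is a set $c_i$ of non-root nodes that meets each root-to-leaf path exactly once. We write $T_i[c_i]$ for the fragment from the root down to $c_i$. The *shape* of a fragment is its ordered tree, with the nonterminals of all nodes and the indices of the nodes above its frontier. For a tuple of cuts $c=(c_1,\dots,c_m)$, let $G_c$ be the grammar whose $i$th rule is generated from the root of $T_i$ and the nodes of $c_i$.

**Lemma 1.** *Every $G\in\mathcal L$ equals $G_c$ for a tuple $c$ with the following property. Any parse tree of $G$ expands to a parse tree of $\top$, each application of $G(j)$ becoming a fragment with the shape of $T_j[c_j]$.*

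*Proof.* For $G=\top$, let $c_j$ be the children of the root of $T_j$, and use (A1).

Suppose the claim holds for $G$, and let $G\vdash G'$ as in Definition 4. The tree used in the step expands to $T_i$, by unambiguity, so the children of its root form $c_i$. After the removal they form a cut $c_i'$, from which $G'(i)$ is generated. The fragment $T_i[c_i']$ consists of $T_i[c_i]$ with a fragment shaped like $T_j[c_j]$ attached at the removed child. By (A2) and the claim for $G$, every application of $G'(i)$ expands to this shape. The other rules and cuts are unchanged. □

In particular, a parse tree of $e_i$ in $G$ expands to $T_i$, and we can find its nodes in $T_i$ from the root down:

$$\text{its children at a node of index }j\text{ lie at the relative positions that }c_j\text{ has in }T_j. \tag{2}$$

So this parse tree is unique. Let $K(G)\subseteq F$ be the set of nodes *kept* in the $m$ parse trees of the examples. It contains all roots and leaves, and $K(\top)=F$. Its topmost non-root nodes form $c$, which we call the *boundary* of $G$. Thus $G$, its boundary and $K(G)$ determine one another.

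**Lemma 2.** *If $G\in\mathcal L$ and $c$ is a tuple of cuts contained in $K(G)$, then $G\succcurlyeq G_c$, and $G_c$ has boundary $c$. In particular, every tuple of cuts is the boundary of a grammar in $\mathcal L$.*

*Proof.* Treat the rules in the order $i=m,\dots,1$. When we reach $i$, rules $1,\dots,i$ are untouched, so by (1) the parse tree of $e_i$ in $G$ is still valid. Remove its nodes strictly between the root and $c_i$, from the top down. Rule $i$ is applied only at the root, so by (A1) each shortened tree is a parse tree in the new grammar. Each removal is therefore a derivation step. For the last claim, take $G=\top$. □

**Lemma 3.** *The subtree at a node $v\in F$ of index $j$ has the shape of $T_j$. If $G\in\mathcal L$ keeps $v$, then it keeps the same positions in this subtree as in $T_j$.*

*Proof.* This is trivial for a root, so let $v\in T_i$ with $j<i$. By Lemma 2, some $H\in\mathcal L$ has $v$ in its $i$th cut and the leaves of $T_j$ as its $j$th cut. Its parse tree of $e_i$ applies $H(j)$ at $v$. By Lemma 1, this application expands to a fragment shaped like all of $T_j$. The fragment ends in preterminals, so it is the whole subtree at $v$. The second claim now follows from (2). □

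## 4 Complete Grammar Lattice

**Theorem 1.** *The system $\langle\mathcal L,\succcurlyeq\rangle$ is a complete lattice. For $G,H\in\mathcal L$ and $\mathcal A\subseteq\mathcal L$,*

$$G\succcurlyeq H\iff K(G)\supseteq K(H),\qquad K(\operatorname{glb}\mathcal A)=\bigcap_{G\in\mathcal A}K(G).$$

*Proof.* If $G\succcurlyeq H$, then by (A2) the parse trees of $H$ become parse trees of $G$ by inserting nodes, so $K(G)\supseteq K(H)$. For the converse, apply Lemma 2 to the boundary of $H$.

Let $X=\bigcap_{G\in\mathcal A}K(G)$, with $X=F$ if $\mathcal A$ is empty. Since $X$ contains all leaves, its topmost non-root nodes form a tuple of cuts $c$. By Lemma 2, $G_c\in\mathcal L$.

We show by induction on $i$ that $K(G_c)$ and $X$ agree on $T_i$. They agree from the root down to $c_i$, by construction. Let $v\in c_i$ be a non-leaf, of index $j<i$. It is kept by $G_c$ and by every member of $\mathcal A$. By Lemma 3, the parts of $K(G_c)$ and $X$ in the subtree at $v$ are copies of their parts in $T_j$, and these agree by induction.

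Hence $K(G_c)=X$, and $G_c$ is the greatest lower bound of $\mathcal A$. The least upper bound of $\mathcal A$ is the greatest lower bound of its set of upper bounds. □

The lattice is also semantic-based, in the sense of [Mur05, Theorem 3]. By (A2), $G\succcurlyeq H$ implies $\mathbb S(G)\supseteq\mathbb S(H)$, and so

$$\mathbb S(\operatorname{lub}\{G,H\})\supseteq\mathbb S(G)\cup\mathbb S(H),\qquad \mathbb S(\operatorname{glb}\{G,H\})\subseteq\mathbb S(G)\cap\mathbb S(H).$$

The operators of [Mur05, equations (4) and (5)] are defined differently. Let $ts(G)$ be the set of nodes on or above the boundary of $G$, and $bs(G)$ the set of nodes on or below it. The upper operator intersects the sets $ts(G)$, and the lower operator intersects the sets $bs(G)$. These operators belong to the *boundary order*, in which $G\ge H$ if the boundary of $G$ lies on or above that of $H$.

**Theorem 2.** *Under the boundary order, $\mathcal L$ is a complete distributive lattice with these operators.*

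*Proof.* Let $U(G)$ be the set of nodes strictly above the boundary, so that $G\ge H$ means $U(G)\subseteq U(H)$. By Lemma 2, the sets $U(G)$ are exactly those that contain all roots, contain no leaves, and are closed under taking parents. This finite family is closed under intersection and union.

The set $ts(G)$ consists of the roots and the nodes whose parent is in $U(G)$, while $bs(G)=F\setminus U(G)$. So intersecting the sets $U(G)$ intersects the sets $ts(G)$, and taking their union intersects the sets $bs(G)$. □

## 5 Grammar Induction

As in [Mur05], the learner obtains $\bot$ by generating one rule from each example and its sequence of preterminals. It then reverses derivation steps, guided by $E_\sigma$.

**Definition 6.** A *generalization step* $G\dashv H$ is the reverse of a derivation step $H\vdash G$. It uses a rule $B\to\beta$ to replace one occurrence of $\beta$, in the right hand side of some $G(i)$, by $B$. The step is *increasing* if $\mathbb S_G(i)\subsetneq\mathbb S_H(i)$. An increasing step is *determinate* if no other rule gives an increasing step at that occurrence.

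The target $\top$ is assumed *conform* with respect to $E_\sigma$ [Mur05, Definition 17]. This means that it is unambiguous, that it is *normalized* (it admits no increasing step), and that each derivation step in $\mathcal L$ has a unique expanding rule and strictly decreases the semantics of the rule it changes. We also need the property asserted immediately after that definition:

- **(A4)** An increasing step from a grammar in $\mathcal L$ leads to a grammar in $\mathcal L$.

The algorithm $\mathrm{Top}(E_R,E_\sigma)$ of [Mur05] starts at $\bot$ and has two phases. The first phase, `chains_recovery`, groups the rules whose examples differ only in category. In each group it repeatedly sets aside a rule that no other remaining member generalizes increasingly, and uses that rule for certain increasing steps. The second phase makes determinate steps until none is left.

**Theorem 3.** *Let $\top$ be conform and satisfy (A4). Let $n$ be the number of nodes of $F$ that are neither roots nor leaves. Every sequence of increasing steps from $\bot$ has length at most $n$. If its last grammar admits no determinate step, that grammar is $\top$. In particular, $\mathrm{Top}(E_R,E_\sigma)=\top$, with or without the first phase.*

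*Proof.* By (A4), the sequence stays in $\mathcal L$. Each step strictly enlarges $K(G)$, which gives the bound.

Let $G\in\mathcal L$ differ from $\top$, and let $c$ be its boundary. We find a determinate step from $G$. Take the least $i$ for which $c_i$ is not the set of children of the root of $T_i$. Take a lowest node $v$ strictly between that root and $c_i$. The children of $v$ form a segment $\beta$ of $c_i$.

Replacing $\beta$ by $v$ gives the boundary of some $H\in\mathcal L$, by Lemma 2. The cuts of $H$ numbered below $i$ are those of $\top$. By (1) and (2), $v$ therefore has the same children in the parse tree of $H$ as in $T_i$. Removing $v$ is a step $H\vdash G$, and its reverse is increasing because $\top$ is conform.

Now consider any increasing step $G\dashv H'$ at $\beta$. By (A4), $H'\in\mathcal L$, so the step restores a node $v'$ of $T_i$. The cuts of $H'$ numbered below $i$ are again those of $\top$, so the children of $v'$ in $T_i$ are the nodes of $\beta$. Hence $v'=v$, and the rule used is the same. The step is determinate.

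It remains to check that the first phase of Top can be carried out. By (A4) and (1), an increasing step on a rule uses a rule with a smaller number. So the least-numbered remaining member of a group can always be set aside, and the phase terminates. Both phases make only increasing steps, and the second stops only when no determinate step is left. The result is therefore $\top$. □

Hypothesis (A4) cannot be weakened if all search strategies are to converge. Suppose that every sequence of increasing steps from $\bot$ can be continued to $\top$. By (A3) and conformity, every $G\in\mathcal L$ is reached by such a sequence. Append any increasing step $G\dashv H$ and continue to $\top$. Read backwards, the continuation shows that $\top\succcurlyeq H$, which is (A4).

## 6 Conclusions

A parsing preserving grammar is determined by the nodes it keeps in the parse trees of the representative examples. Derivability is inclusion of these sets, and the sets are closed under intersection. The first incorrect rule always admits a determinate generalization, because the rules that can generalize it are already correct. This proves both parts of the grammar lattice theorem. It also bounds the number of learning steps and shows that chain recovery can be omitted from the algorithm.

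## References

[BD77] R. M. Burstall and J. Darlington. A transformation system for developing recursive programs. *Journal of the ACM*, 24(1):44–67, 1977.

[DP02] B. A. Davey and H. A. Priestley. *Introduction to Lattices and Order*. Second edition, Cambridge University Press, 2002.

[MMK04] S. Muresan, T. Muresan, and J. Klavans. Inducing constraint-based grammars from a small semantic treebank. In *AAAI Spring Symposium on Language Learning*, 2004.

[MMK05] S. Muresan, T. Muresan, and J. Klavans. Lexicalized Well-Founded Grammars: Learnability and merging. Technical Report CUCS-027-05, Columbia University, 2005.

[MR07] S. Muresan and O. Rambow. Grammar approximation by representative sublanguage: A new model for language learning. In *Proceedings of ACL*, pages 832–839, 2007.

[Mur05] S. Muresan. Parsing preserving techniques in grammar induction. Technical Report CUCS-032-05, Columbia University, 2005.

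[Mur12] S. Muresan. Search space properties for learning a class of constraint-based grammars. In *Proceedings of TAG+11*, pages 171–179, 2012.

## A Examples

These examples justify the three corrections and are not used in the proofs. Lower case letters are preterminals with one word each. A semantic representation consists of a category and the list of word meanings. Constraints only set the category and concatenate the lists, so (A1) and (A2) hold. The sublanguage consists of all derivable syntagmas. Each top grammar is normalized and unambiguous.

**Example 1 (the two orders differ).** Let $\top$ have the rules

$$S\to Bc,\qquad B\to Cb,\qquad C\to aa.$$

Here (A3) holds. Denote a grammar by the right hand sides of its first two rules, and let $G_1=(Cbc,\,Cb)$ and $G_2=(Bc,\,aab)$. The lower operator of [Mur05] gives $(Cbc,\,aab)$. But the only derivation step from $G_2$ leads to $\bot=(aabc,\,aab)$. So that operator does not give a lower bound for $\succcurlyeq$.

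**Example 2 (the lattice property needs (A3)).** Add the rule $C\to dd$ to Example 1. Choose $ddbc$ as the example for the $S$ rule and $aab$ as the example for the $B$ rule. Both have least height. The grammar $(Bc,\,aab)$ is still derived from $\top$, but it cannot parse $ddbc$ and admits no further step. It and $(ddbc,\,aab)$ are distinct minimal elements, so $\langle\mathcal L,\succcurlyeq\rangle$ is not a lattice.

**Example 3 (learnability needs (A4)).** Consider the rules

$$S\to Bp\mid qC,\qquad B\to ab\mid ad,\qquad C\to bc\mid dc.$$

Form $\top_1$ by adding $S\to Bc$, and $\top_2$ by adding $S\to aC$. Either added rule derives exactly $abc$ and $adc$, so the two grammars have the same $E_\sigma$. They also share a representative set: $abc, abp, qbc$ of category $S$, $ab, ad$ of category $B$, and $bc, dc$ of category $C$.

In either search space, a derivation step replaces $B$ by $ab$, or $C$ by $bc$, in an $S$ rule. The expanding rule is unique, and the rule semantics drops from two syntagmas to one. Both grammars are thus conform and satisfy (A3). They give the learner identical input, so no learner returns the correct grammar for both.
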